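\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\title{Learning Random Automata with a Polynomial Degree\\Independent of the Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An automaton with $n$ states has independent uniform transitions, and a
learner is told only whether each of a list of uniform words of length $m$
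is accepted. For two letters, Cheng gave a polynomial-time learner whose
exceptional tables have probability $o(n^{-\beta})$, with a degree that
depends on $\beta$. We remove this dependence and allow any fixed alphabet.
One polynomial-time algorithm succeeds, for all starts and accepting sets,
except on tables of probability $\exp(-\log^2n/\log\log n)$. More generally,
for $k$ up to a small power of $n$, the exception can be reduced to $n^{-k}$
at the price of a factor $k^{O(k)}$ in running time.

The algorithm can be run with statistical queries, and in that model both
bounds are optimal up to the constant in the exponent.
\end{abstract}

\section{Introduction}
Suppose that the transition table of a finite automaton is drawn at random
and then hidden. Uniform words are fed to the automaton, and only the final
verdict on each word is disclosed. Fish and Reyzin~\cite{FR} raised the
problem of predicting these verdicts efficiently. Cheng~\cite[Thm.~1]{Cheng}
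solved it for two letters: for each fixed $\beta$, one learner handles all
tables outside a set of probability $o(n^{-\beta})$, in polynomial time of a
degree depending on $\beta$. That paper asks whether the degree can be made
independent of $\beta$, and it leaves larger alphabets open.

We obtain a degree independent of $\beta$ over every fixed alphabet. The
difficulty comes from tables of probability about $n^{-k}$. Such a table can
contain an arbitrary automaton with a constant multiple of $k$ states, and
the run can remain there for a time exponential in $k$ before leaving. This
slows the mixing of the whole table. Prescribing a window of letters costs
exponentially in its length, so a learner that waits for mixing pays for $k$
in its degree. Our proof needs no spectral gap for the target table.

\paragraph{Model.}
Fix $r\ge2$ and $\Sigma=\{0,\ldots,r-1\}$. A table consists of maps
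$f_a:[n]\to[n]$, $a\in\Sigma$, with all $rn$ values independent and uniform.
Reading $w$ from $x$ leads to $f_w(x)$. A target also has a start $x_0$ and
an output function $b:[n]\to[-1,1]$. Examples are independent pairs $(W,Y)$
with
\[
 W\sim{\rm Unif}(\Sigma^m),\qquad Y\in\{-1,1\},\qquad
 \E[Y\mid W]=F(W):=b(f_W(x_0)).
\]
An accepting set corresponds to $b$ with values $\pm1$. In that case the sign
of a predictor $\widehat F$ misclassifies a fresh word with probability at
most $\E(\widehat F(W)-F(W))^2$. Throughout, implied constants depend only on
$r$, and $\log$ has base $e$.

\begin{theorem}[Learning at every confidence exponent]\label{thm:main}
For each $r\ge2$ there are $c_0>0$, $n_0$ and a passive algorithm with the
following property. For $n\ge n_0$ and every integer $1\le k\le n^{c_0}$
there is a set $\cG_{n,k}$ of tables of probability at least $1-n^{-k}$.
Take any table in $\cG_{n,k}$, any $x_0$ and $b$, any $m\ge1$ and any
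$\epsilon,\gamma\in(0,1/2)$. Given $n,k,m,\epsilon,\gamma$ and examples, the
algorithm returns with probability at least $1-\gamma$ a predictor satisfying
$\E(\widehat F(W)-F(W))^2\le\epsilon$. The number of examples, the bit
running time and the cost of evaluating $\widehat F$ are bounded by a
polynomial in
\[
 k^k,\quad n,\quad m,\quad 1/\epsilon,\quad \log(2/\gamma)
\]
that depends only on $r$.
\end{theorem}

For $k=\lceil\log n/\log\log n\rceil$ and large $n$ we have $k^k\le n^2$.
Bounded values of $n$ are covered by exhaustive search. This gives the
following.

\begin{corollary}[One learner for all $\beta$]\label{cor:poly}
Over each fixed alphabet, a single algorithm polynomial in
$n,m,1/\epsilon,\log(2/\gamma)$ has the guarantee of
Theorem~\ref{thm:main} outside a set of tables of probability at most
$\exp(-\log^2n/\log\log n)$. This probability is $o(n^{-\beta})$ for every
$\beta$.
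\end{corollary}

Section~\ref{sec:cost} shows that neither the factor $k^{O(k)}$ nor the rate
in Corollary~\ref{cor:poly} can be improved with statistical queries, apart
from constants in the exponent.

\paragraph{What the learner measures.}
The learner never names a hidden state. It uses a fixed list of tests on
prefixes, chosen so that every function of the current state with appreciable
norm is correlated with some test. Any such list leads to a predictor
(Section~\ref{sec:sweep}). Tests on the last few letters separate the states
of a large set that we call the bulk (Section~\ref{sec:bulk}). While the run
is outside the bulk it can be followed by a small, sparse partial automaton,
and all of these can be listed (Section~\ref{sec:patterns}). The appendices
contain the full proofs. They use several ideas of~\cite{Cheng}, credited
below, and assume none of its results.

\section{Building the predictor from the end of the word}\label{sec:sweep}
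Let $X_t$ be the state after the first $t$ letters of $W$. For
$0\le t\le m$, let $\cF_t$ be a list of functions $\Sigma^t\to\{0,1\}$,
called tests. The lists are \emph{$(\tau,\epsilon_0)$-complete} if, for every
$t$ and every $h:[n]\to[-1,1]$,
\begin{equation}\label{eq:complete}
 \max_{\varphi\in\cF_t}\big|\E\,\varphi(W_{1:t})h(X_t)\big|\le\tau
 \quad\Longrightarrow\quad \E\,h(X_t)^2\le\epsilon_0 .
\end{equation}
This condition does not involve $b$, which is why the theorem is uniform over
output functions.

At position $t$, the responses $v\mapsto b(f_v(x))$ to suffixes of length
$m-t$ span a space of dimension at most $n$. The learner approximates these
spaces for $t=m,m-1,\ldots,0$. Given an orthonormal system at position $t+1$,
it adds one letter in front and correlates the enlarged system with
$Y\varphi(W_{1:t})$ for every test. It keeps the directions that appear.
By~\eqref{eq:complete}, the discarded directions carry little of the target.
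Each step is an orthogonal projection, so the squared errors add over the $m$
positions and are never amplified (Appendix~\ref{app:sweep}).

\section{Separating states with short histories}\label{sec:bulk}
Let $T_w$ be the $0$--$1$ matrix with $T_w(x,f_w(x))=1$, and put
$P=r^{-1}\sum_aT_a$. Distributions are rows and functions are columns. Write
$\lambda$ for the uniform row and $\delta_x$ for a point mass. Set
\[
 R=\lceil3\log_rn\rceil,\qquad L=9R,\qquad \pi=\lambda P^L,\qquad
 s=\lceil100(k\log(3k)+\log n)\rceil .
\]
A state $z$ belongs to the \emph{bulk} $\cB$ if two sets both have $\pi$-mass
at least $1/2$: the states that reach $z$ in exactly $L$ letters, and the
states reached from $z$ in exactly $L$ letters.

\begin{proposition}[Differences on the bulk]\label{prop:bulk}
There is $C_1=C_1(r)$ such that the following holds on every table in
$\cG_{n,k}$. Let $\eta,\zeta\in(0,1)$, and let $p$ be a probability row with
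$p(x)\ge\eta$ at some state $x$ from which at least $s$ states are reachable.
If $l\ge C_1(s+\log(1/(\eta\zeta)))$, then for all $h:[n]\to[-1,1]$ and
$z,z'\in\cB$,
\[
 |h(z)-h(z')|\le\zeta+\frac{n^3r^{2l}}{\eta}\max_{|w|=l}|pT_wh| .
\]
\end{proposition}

The row $p$ is otherwise arbitrary. Most of its mass may lie in a region that
the run leaves slowly or never. The proof in Appendix~\ref{app:bulk}
approximates $\delta_z-\delta_{z'}$ by a combination of the rows $pT_w$, in
three steps.

First, some states lie in the image of exactly one word from a prescribed
family. They give a diagonal submatrix of the rows $pT_w$, and hence a space
of combinations whose dimension $D$ is a small power of $n$.

Second, we compare the target with a \emph{clean} table, on which pairs of
states driven by a common word mix rapidly. Talagrand's inequality lets us
choose the clean table after the $D$-dimensional space is known. The two
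tables may differ in more than $\sqrt n$ rows, yet these rows disturb only
about $\sqrt D$ of the $D$ units of squared norm in the space. The comparison
raises the dimension to nearly $n$.

Third, we apply the same comparison to the error of the best approximation of
$\delta_z-\delta_{z'}$. The typical error is smaller than the worst error by
a power of $n$. The worst error is not much larger than the typical error a
few letters earlier. The errors therefore decay at a rate independent of $k$.

\section{Following the run outside the bulk}\label{sec:patterns}
Put $K=\lceil2k+4+2rs/\log_2n\rceil$. A \emph{piece} is a partial
deterministic automaton with at most $s$ states and one final state, whose
arcs form a spanning tree directed away from the initial state together with
at most $K$ further arcs. A \emph{pattern of order $q$} is a concatenation of
the languages of at most $q$ pieces. Our list $\cF_t$ consists of all tests
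\begin{equation}\label{eq:tests}
 \varphi(w)=\ind\{w_{1:t_1}\in\Lambda\}\,\ind\{w_{t_2+1:t}\in\Lambda'\},
 \qquad 0\le t_1\le t_2\le t,
\end{equation}
where $\Lambda$ and $\Lambda'$ are patterns of order $q$.

\begin{proposition}[A complete list]\label{prop:tests}
For $\epsilon_0\in(0,1)$ there are $q$ and $\tau\le\epsilon_0$, depending only
on $r,n,k,m,\epsilon_0$, with
\[
 sq+\log(1/\tau)=O\big(s+\log(m/\epsilon_0)\big),
\]
such that the tests~\eqref{eq:tests} are $(\tau,\epsilon_0)$-complete for
every table in $\cG_{n,k}$ and every start.
\end{proposition}

In the proof (Appendix~\ref{app:patterns}), $\Lambda$ follows the run until
it first enters the bulk. The pattern $\Lambda'$ prescribes a short window
before the last visit to the bulk and follows the run from there to time $t$.
A stretch outside the bulk can be very long, but with high probability it
visits few distinct states and closes few cycles.

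\begin{center}
\fbox{\begin{minipage}{.94\linewidth}
\textbf{Algorithm 1. The backward sweep.}
Put $\epsilon_0=\epsilon/(8rnm)$, take $q,\tau$ from
Proposition~\ref{prop:tests}, and put $\tau'=\tau^2/(20n)$. Let $\psi_m=1$ on
the empty word. For $t=m-1,\ldots,0$:
\begin{enumerate}
\item Define $\chi_t(av)=\sqrt r\,e_a\otimes\psi_{t+1}(v)$, where
$(e_a)_{a\in\Sigma}$ is the standard basis of $\mathbb R^r$.
\item On fresh examples, estimate every vector
$u_\varphi=\E[Y\varphi(W_{1:t})\chi_t(W_{t+1:m})]$, $\varphi\in\cF_t$, to
Euclidean error $\tau'$.
\item While some estimate is farther than $\tau/2$ from the span of those
already selected, select it. Abort if $2n$ are selected. Let the rows of
$O_t$ be an orthonormal basis of the span, and put $\psi_t=O_t\chi_t$.
\end{enumerate}
Finally estimate $\E[Y\psi_0(W)]$ to error $\sqrt\epsilon/2$ and return its
inner product with $\psi_0$.
\end{minipage}}
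\end{center}

\section{The price of confidence}\label{sec:cost}
There are at most $s\,2^{rs}(rs^2+1)^K$ pieces. Since
$k\log s\le k\log k+s$ and $s\le n$, this number is $e^{O(s)}$. Hence both
$|\cF_t|$ and $1/\tau$ are at most
\begin{equation}\label{eq:count}
 e^{O(s+\log(m/\epsilon_0))}=(k^knm/\epsilon)^{O(1)}.
\end{equation}
Only one of the four conditions defining $\cG_{n,k}$ depends on $k$, namely
the bound $K$ on surplus arcs. The other three fail with probability
$\exp(-n^{\Omega(1)})$.

\paragraph{A matching lower bound.}
A statistical query~\cite{Kearns} asks for the mean of a function
$\Sigma^m\times\{-1,1\}\to[-1,1]$ of one example, up to an additive
tolerance. Algorithm~1 uses its examples only to estimate means of variables
with second moment at most one. To obtain such a mean within $\alpha$, clip
the variable at $\pm2/\alpha$, rescale it and use tolerance $\alpha^2/4$. The
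number of queries and the inverse tolerance then obey~\eqref{eq:count}.

\begin{theorem}[Necessity of the factor $k^{\Omega(k)}$]\label{thm:lower}
For each $r\ge2$ there are $c_1>0$ and $k_0$ such that the following holds
for $k_0\le k\le n$ and $m\ge k^3$. Suppose a learner makes at most $S$
statistical queries of tolerance $\tau$. Suppose that, on a set of tables of
probability at least $1-n^{-k}$, it reaches classification error at most
$1/4$ with probability at least $1/2$, for every start and accepting set.
Then $S/\tau^2\ge k^{c_1k}$.
\end{theorem}

Appendix~\ref{app:lower} gives the proof. At $m=n$, take $k$ to be a large
multiple of $\log n/\log\log n$. It follows that a learner with $S/\tau^2$
polynomial in $n$ fails on tables of probability at least
$\exp(-C\log^2n/\log\log n)$, where $C$ depends on $r$ and on the polynomial.

\section{Related work}
\paragraph{Random automata.}
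The closest work is that of Cheng~\cite{Cheng}, who recovers products of
responses at one hidden state from two history lengths and then decodes the
recurrent machine. We take from that paper the use of the killed pair kernel,
the cancellation between two second moments that centers it, and the bound on
fibers of short words. The ideas of concentration under row edits, of
comparison with a clean table and of enumerating small hidden automata also
appear there. Our additions are Proposition~\ref{prop:bulk}, which applies
without mixing of the target, and the treatment of slow regions that need not
be closed. Earlier positive results give the learner more information: a
label at each step~\cite{Freund}, or the final state~\cite{AC}. Counting the
coincidences along exposed paths goes back to Broder and Shamir~\cite{BS};
Friedman et al.~\cite{FJRST} treat random permutations acting on tuples.

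\paragraph{Sequential low-rank approximation.}
The sweep is modeled on the successive projections of the tensor-train
decomposition~\cite{Oseledets} and on sequential tomography of matrix product
states~\cite{Cramer}. Hur et al.~\cite{Hur} estimate tensor trains from
samples using test functions on both sides of each cut. Nested spaces of
suffix functions occur in~\cite{Cheng} for a supplied small automaton. The
approximation error used in Appendix~\ref{app:contract} is a variant of the
ridge leverage scores of~\cite{AM}.

\paragraph{Hardness.}
Under a pseudorandomness assumption, worst-case automata are hard to learn
from uniform words~\cite{DV}. Random automata are hard for statistical
queries when the input law depends on the target~\cite{AEKR}. Giapitzakis et
al.~\cite{GFNL} construct factorially many nearly uncorrelated semiautomata
over an alphabet of polynomial size. Theorem~\ref{thm:lower} applies the
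standard correlation argument~\cite{BFJKMR,Szorenyi} to a parity construction
over a fixed alphabet.

\section{Discussion and open problems}
The degree in Theorem~\ref{thm:main} is fixed but very large. We have not
optimized it, and we do not claim that it is smaller than the degree
in~\cite{Cheng} at any particular $\beta$. Can the same confidence be reached
with a practical exponent?

Our predictor is a product of matrices of dimension less than $2n$. It would
be interesting to return a deterministic automaton with the same confidence,
or to let the alphabet grow with $n$. Finally, Theorem~\ref{thm:lower}
concerns statistical queries only. We do not know whether an unrestricted
polynomial-time learner can have a smaller exceptional set.

\clearpage
\appendix
\noindent\textbf{Order of the argument for Theorem~\ref{thm:main}.}
\[
 \underbrace{\text{table event}}_{\text{Appendix~\ref{app:table}}}
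 \ \longrightarrow\
 \underbrace{\text{differences on the bulk}}_{\text{Appendix~\ref{app:bulk}}}
 \ \longrightarrow\
 \underbrace{\text{complete tests}}_{\text{Appendix~\ref{app:patterns}}}
 \ \longrightarrow\
 \underbrace{\text{sweep}}_{\text{Appendix~\ref{app:sweep}}}
\]

\section{Estimates for the random table}\label{app:table}
\subsection{Parameters and the table event}
In addition to $R,L,s,K$, set
\[
 M=n^{1/(1000\log_2r)},\qquad j=\lceil31\log_2M\rceil,\qquad d=2^j .
\]
Define $c_0$ by $n^{c_0}=M^{1/3}$. We assume $k\le M^{1/3}$ and that $n$ is
large in terms of $r$. Then
\[
 M^{31}\le d\le r^j\le rn^{0.031},\qquad s\le M,\qquad 6K+1\le s/2 .
\]
A word is \emph{short} if its length is at most $\log^2n$. The symbol
$\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the
Frobenius norm. Put $J=I-\ind\lambda$, an orthogonal projection.

A set $Z$ of states is \emph{rooted} if one of its states reaches all the
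others by paths inside $Z$. Let $\mathsf N(Z)$ be the labeled digraph formed
by all paths of length at most $j$ that start in $Z$. Its \emph{surplus} is
the number of arcs minus the number of vertices plus one.

Let $Q$ be the kernel on ordered pairs of distinct states that applies a
common uniform letter and kills the pair if its coordinates merge. A table is
\emph{clean} if it satisfies (G1) below and the two largest singular values
of $Q^L$ have product at most $n^{-3}$. The set $\cG_{n,k}$ consists of the
tables with the following four properties.
\begin{itemize}
\item[(G1)] For every short $w$, each fiber of $f_w$ has at most $M$ states.
\item[(G2)] For every rooted $Z$ with $|Z|\le s$, the surplus of
$\mathsf N(Z)$ is at most $K$.
\item[(G3)] If $|v|=|v'|=L$, then $|\im f_v\cap\im f_{v'}|\ge n/M$. If
$|v|=L$, $u\in\{0,1\}^j$ and $w$ is short, then at least $n^{9/10}$ states lie
in $\im f_{vuw}$ and in no $\im f_{u'w}$ with $u'\in\{0,1\}^j\setminus\{u\}$.
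\item[(G4)] For every nonnegative row $\omega$ there is a clean table $f^0$
with
\[
 \sum_x\omega(x)\Pr_{|w|=L}\big(f_w(x)\ne f^0_w(x)\big)\le M\|\omega\| .
\]
\end{itemize}
The matrix $T_w^\top T_w$ is diagonal and lists the fiber sizes. Thus (G1)
gives, for short $w$,
\begin{equation}\label{eq:fiber}
 \|T_w\|^2\le M,\qquad n-M\le\|JT_w\|_F^2\le n,\qquad \max_x\pi(x)\le M/n .
\end{equation}

\begin{lemma}\label{lem:event}
The set $\cG_{n,k}$ has probability at least $1-n^{-k}$.
\end{lemma}

We prove this in the next three subsections, using two concentration
inequalities for independent coordinates $\xi=(\xi_1,\ldots,\xi_N)$.
\begin{itemize}
\item McDiarmid~\cite{McDiarmid}: if changing one coordinate changes a
function by at most $c$, then it falls below its mean by $u$ or more with
probability at most $\exp(-2u^2/(Nc^2))$.
\item Talagrand~\cite[Thm.~4.1.1]{Talagrand}: let $\mathcal A$ have
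probability at least $1/2$. With probability at least $1-2e^{-u^2/4}$, for
every $\alpha\in[0,\infty)^N$ there is $\xi'\in\mathcal A$ with
$\sum_{i:\xi_i\ne\xi_i'}\alpha_i\le u\|\alpha\|$.
\end{itemize}
When following prescribed words from prescribed roots, we reveal each
transition on first use. A \emph{return} is a newly revealed transition whose
head is a root or a state seen before. The number of returns equals the
number of arcs, minus the number of vertices, plus the number of roots. If at
most $N$ transitions and $N'$ states can be involved, the probability of at
least $i$ returns is at most $\binom Ni(N'/n)^i$.

\subsection{Fibers and surplus arcs}
Fix a short word of length $l\ge1$ and put $i=\lfloor\sqrt M\rfloor$. If $i$
given states have the same image, their paths form a connected graph, so at
least $i-1$ returns occur. This has probability at most $(4eil^2/n)^{i-1}$.
The expected number of such $i$-sets is therefore at most $n(4e^2l^2)^i$. A
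fiber with more than $M$ states contains at least $(M/i)^i$ of them. Markov's
inequality and a union bound over the $e^{O(\log^2n)}$ short words show that
(G1) fails with probability at most $e^{-\Omega(\sqrt M)}$.

A rooted set of size at most $s$ has the form $\{f_u(x):u\in\mathcal T\}$ for
a prefix-closed set $\mathcal T$ of at most $s$ words. There are at most
$n2^{rs}$ choices of $(x,\mathcal T)$. For each choice, exposing
$\mathsf N(Z)$ reveals at most $2sr^j\le n^{1/5}$ transitions, and the
surplus is the number of returns. Hence (G2) fails with probability at most
$n2^{rs}n^{-K/2}\le n^{-k-1}$.

\subsection{Images of prescribed words}
Let $\mathcal S$ be a suffix-closed set of at most $n^{1/20}$ words. Consider
a random tree whose root has the empty word as its type. For each
$av\in\mathcal S$, every vertex of type $v$ has an independent Poisson$(1)$
number of children of type $av$. We claim that, for a fixed state $z$, the
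vector $(|f_v^{-1}(z)|)_{v\in\mathcal S}$ is within $n^{-1/4}$ in total
variation of the vector of type counts.

Explore backward from $z$ by queries that reveal a set $f_a^{-1}(y)$. Stop if
a state is discovered twice or more than $n^{1/3}$ states are discovered.
Until then no query is repeated. Given the history, the unrevealed values of
$f_a$ are independent and uniform on the states not yet queried with letter
$a$. The size of the next answer is thus binomial with parameters
$n-O(n^{1/3})$ and $1/(n-O(n^{1/3}))$, which is within $O(n^{-2/3})$ of
Poisson$(1)$. The answer contains a state already discovered with probability
$O(n^{-2/3})$. There are $O(n^{1/3})$ queries. The tree has mean size
$|\mathcal S|$, so it exceeds $n^{1/3}$ vertices with probability at most
$n^{1/20-1/3}$. This proves the claim.

Along one word the tree is a critical Poisson branching process. Its
extinction probabilities satisfy $\rho_0=0$ and $\rho_{i+1}=e^{\rho_i-1}$.
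Induction with $e^{-x}\ge(2-x)/(2+x)$ gives $\rho_i\ge i/(i+2)$.
Differentiating the iterated generating function at zero shows that
generation $l$ has exactly one vertex with probability
\[
 \rho_1\cdots\rho_l\ge\frac{2}{(l+1)(l+2)}\ge(l+1)^{-2}.
\]

For the first part of (G3), require one vertex whose type is the longest
common suffix of $v$ and $v'$, and one descendant of each of the types $v$
and $v'$. This has probability at least $(L+1)^{-6}$. For the second part,
require one vertex of type $w$. At each of the next $j$ levels require one
child for the letter of $u$ and none for the other letter of $\{0,1\}$.
Finally require one vertex of type $vuw$. No type $u'w$ with $u'\ne u$ then
occurs. The probability is at least
$e^{-2j}(1+\log^2n)^{-4}\ge2n^{-1/10}$, since $e^{-2j}\ge d^{-3}$. In both
cases $O(d\log^2n)\le n^{1/20}$ suffixes are involved. The two counts in (G3)
therefore have means at least $n(L+1)^{-6}-n^{3/4}$ and $2n^{9/10}-n^{3/4}$.

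Changing one transition changes $\im f_v$ in at most $2|v|$ states. Indeed,
in either table a path that uses this transition at a specified step has a
determined endpoint. Each count thus changes by at most $n^{1/20}$. By
McDiarmid's inequality it falls $n^{3/4}$ below its mean with probability at
most $\exp(-2n^{2/5}/r)$. A union bound over the words shows that (G3) fails
with probability $\exp(-\Omega(n^{2/5}))$.

\subsection{Clean tables}
The next lemma extends the centered-block estimate of~\cite{Cheng} to $r$
letters. We use the same subtraction of second moments, and classify the
relevant graphs by their cycles.

\begin{lemma}\label{lem:clean}
A random table is clean with probability $1-o(1)$.
\end{lemma}

\begin{proof}
For ordered distinct pairs $i,i'$, let $\mu(i,i')$ be the expected inner
product of rows $i$ and $i'$ of $Q^R$. It is the probability that independent
uniform words $v,v'$ of length $R$ send $i$ and $i'$ to the same distinct
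pair. For $v\ne v'$ let $\sigma<R$ be the length of their longest common
suffix. Put $\mu_0=n^{-2}\E[(\sigma+1)^2\ind\{v\ne v'\}]\le R^2/n^2$.

Suppose first that $i,i'$ consist of four distinct states, and fix $v\ne v'$.
Choose $l_1,l_2\in\{0,\ldots,\sigma\}$. Require the four paths to be simple
and disjoint, except that the two paths of the first coordinate join $l_1$
letters before the end and those of the second join $l_2$ letters before the
end. This graph has $V=O(R)$ vertices and $V-2$ arcs, so its probability is
$(n-4)(n-5)\cdots(n-V+1)/n^{V-2}$. These events are disjoint. Hence
$\mu(i,i')\ge(1-O(R^2/n))\mu_0$.

Now let $i=i'=(x,y)$. The event $v=v'$ has probability at most $n^{-3}$, and
three or more returns have probability $O(R^6/n^3)$. Consider a successful
outcome with $v\ne v'$ and at most two returns. The union of the four paths
has no more arcs than vertices.

Delete from the two paths starting at $x$ their common initial arcs and their
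common final arcs. Two directed walks remain, with the same endpoints,
different first arcs and different last arcs. Traversing one forward and the
other backward gives a closed walk that never backtracks, even cyclically.
The component of $x$ therefore contains an undirected cycle. The same holds
for $y$, so every component has exactly one cycle. The closed walk must wind
around this cycle. It changes direction exactly twice, and each full turn
contributes the same even number of changes, so it winds once.

Thus the cycle consists of two directed paths from a common source, and the
component has no directed cycle. The source is the image of $x$ under the
longest common prefix of $v$ and $v'$. If $y$ were in the same component,
that prefix would send $y$ to the same source, and the pair would merge. So
there are two components. In each, the common initial and final paths are
simple, disjoint from each other, and meet the cycle only at its source and
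sink, since any other coincidence would create a directed cycle. The graph is
now determined up to isomorphism by the lengths of the two final paths, each
at most $\sigma$. Every such type has probability at most $n^{-2}$. We
conclude that $\mu(i,i)\le\mu_0+O(R^6/n^3)$.

Let $N=n(n-1)$ and let $B$ be $Q^R$ with its average row subtracted from
every row. All but a fraction $O(1/n)$ of the pairs $(i,i')$ involve four
distinct states, so
\[
 \E\|B\|_F^2=\sum_i\mu(i,i)-\frac1N\sum_{i,i'}\mu(i,i')=O(R^6/n),
 \qquad \E\|Q^R\|_F^2=O(R^2).
\]
The product of the two largest singular values of $Q^R$ is at most
$\|Q^R\|_F\|B\|_F$. It is therefore at most $n^{-1/3}$ with probability
$1-o(1)$. This product is the norm of the second exterior power, so it is
submultiplicative. Since $L=9R$, the lemma follows.
\end{proof}

\begin{proof}[Completion of the proof of Lemma~\ref{lem:event}]
Apply Talagrand's inequality to the $n$ rows of the table, with $\mathcal A$
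the clean tables and $u=M^{1/4}$. Suppose that its conclusion and (G1) hold.
Given $\omega$, take $\alpha=\sum_{i<L}\omega P^i$, so that
$\|\alpha\|\le L\sqrt M\|\omega\|$. Let $f^0$ be the resulting clean table.
The endpoints $f_w(x)$ and $f^0_w(x)$ can differ only if the path in $f$
visits a changed row before time $L$. The sum in (G4) is thus at most the
$\alpha$-weight of the changed rows, and this is at most
$M^{3/4}L\|\omega\|\le M\|\omega\|$. The total failure probability is at most
$n^{-k-1}+e^{-\Omega(\sqrt M)}\le n^{-k}$, because $k\le M^{1/3}$.
\end{proof}

For a matrix $h$ with $n$ rows, write $h(x)$ for row $x$ and
$\osc h=\max_{x,y}\|h(x)-h(y)\|$. For a matrix $U$ with $n$ columns put
\[
 \cE(U,h)=\E_{|w|=L}\|UT_wh\|_F^2 .
\]

\begin{lemma}\label{lem:cleanuse}
On a clean table, $\|\delta_xP^L-\delta_yP^L\|_1\le4/n^2$ for all $x,y$.
Moreover, if $\|U\|\le1$ and $U\ind=0$, then for every $h$,
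\[
 \cE(U,I)\,\cE(J,h)\le n\,\cE(U,h)+(\osc h)^2 .
\]
\end{lemma}

\begin{proof}
For rows $\xi,\xi'$ and columns $g,g'$ indexed by distinct pairs, the bound on
the exterior power gives
\begin{equation}\label{eq:minor}
 |(\xi Q^Lg)(\xi'Q^Lg')-(\xi Q^Lg')(\xi'Q^Lg)|
 \le n^{-3}\|\xi\|\|\xi'\|\|g\|\|g'\| .
\end{equation}
Let $\xi_U$ list the off-diagonal entries of $-U^\top U$, and put
$g_h(x,y)=\frac12\|h(x)-h(y)\|^2$. Since $U^\top U$ has zero row sums and
$g_h$ vanishes on the diagonal,
\[
 \cE(U,h)=\xi_UQ^Lg_h,\qquad \cE(U,I)=\xi_UQ^L\ind .
\]
We have $\|\xi_U\|\le\sqrt n$, $\|\xi_J\|\le1$, $\|\ind\|\le n$ and
$\|g_h\|\le n(\osc h)^2$. Also $n-M\le\cE(J,I)\le n$ by~\eqref{eq:fiber}.
Inequality~\eqref{eq:minor} with $\xi_U,\xi_J,g_h,\ind$ proves the second
claim.

For the first, let $h:[n]\to[-1,1]$ and $g(x,y)=h(x)-h(y)$. Then
$(Q^Lg)(x,y)=P^Lh(x)-P^Lh(y)$, and $\xi_JQ^Lg=0$ by antisymmetry.
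Inequality~\eqref{eq:minor} with $\delta_{(x,y)},\xi_J,g,\ind$ gives
$|P^Lh(x)-P^Lh(y)|(n-M)\le2/n$.
\end{proof}

\subsection{Mixing from spread distributions}
From now until Appendix~\ref{app:lower} the table is a fixed member of
$\cG_{n,k}$.

\begin{lemma}\label{lem:mix}
\begin{itemize}
\item[(a)] For every nonnegative row $\omega$,
$\sum_x\omega(x)\|\delta_xP^L-\pi\|_1\le5M\|\omega\|$.
\item[(b)] $\pi(\cB)\ge1-n^{-2/5}$.
\item[(c)] If $|Z|\ge d/2$, the states reached from $Z$ in exactly $2L$
letters have $\pi$-mass at least $1-n^{-2/5}$.
\item[(d)] If $Z,Z'$ have $\pi$-mass at least $1-1/(4r)$, then
$f_a(Z)\cap Z'\ne\varnothing$ for every letter $a$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply (G4) to $\omega+\|\omega\|_1\lambda$, which has norm at most
$2\|\omega\|$. Replacing $\delta_xP^L$ and $\lambda P^L$ by their clean
versions changes the sum by at most $4M\|\omega\|$. By
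Lemma~\ref{lem:cleanuse}, the clean sum is at most
$4\|\omega\|_1/n^2\le M\|\omega\|$.

(b) Use (a) with $\omega=\pi$, for which $\|\pi\|\le\sqrt{M/n}$. The pairs
$(x,z)$ with $P^L(x,z)=0$ have $\pi\otimes\pi$-mass at most
$5M^{3/2}n^{-1/2}$. Markov's inequality in each coordinate gives
$\pi(\cB^c)\le20M^{3/2}n^{-1/2}$.

(c) Apply (a) to the uniform law on $Z$. The states reached in $L$ letters
have $\pi$-mass at least $1-5M\sqrt{2/d}\ge1/2$, so there are at least
$n/(2M)$ of them. Apply (a) again to the uniform law on these states.

(d) Part (a) with $\omega=\lambda P$ gives $\|\pi P-\pi\|_1=o(1)$. Since
$\pi T_a\le r\pi P$, the states that $f_a$ sends outside $Z'$ have $\pi$-mass
at most $1/4+o(1)<\pi(Z)$.
\end{proof}

Call $y$ \emph{light} if there is a prefix-free set $\mathcal C_y$ of nonempty
words of length at most $j$ such that
\[
 \sum_{w\in\mathcal C_y}\Big(\frac{3}{2r}\Big)^{|w|}\le\frac12
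\]
and the words of length $j$ with no prefix in $\mathcal C_y$ send $y$ to
distinct states.

\begin{lemma}\label{lem:light}
A rooted set of $s$ states contains at least $s/2+1$ light states. If at
least $s$ states are reachable from $x$, then for some $l_0\le s+j$ the words
of length $l_0$ send $x$ to at least $d/2$ distinct states.
\end{lemma}

\begin{proof}
Choose a spanning tree of $\mathsf N(Z)$ directed away from the root of $Z$.
By (G2) it omits at most $K$ arcs. For $y\in Z$, let $\mathcal C_y$ consist of
the words of length at most $j$ whose path from $y$ first uses an omitted arc
at its last letter. The other words of length $j$ stay in the tree and have
distinct endpoints. An omitted arc and a length determine at most one pair
$(y,w)$ with $w\in\mathcal C_y$, by following tree arcs backward. The
displayed sums therefore total at most $K\sum_{i\ge1}(3/4)^i=3K$ over
$y\in Z$. At most $6K\le s/2-1$ of them exceed $1/2$.

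For the second claim, the first $s$ states of a breadth-first search from $x$
form a rooted set. So a light state lies within distance $s$ of $x$. At least
half of the $r^j\ge d$ words of length $j$ send it to distinct states.
\end{proof}

\section{Combining short histories}\label{app:bulk}
This appendix proves Proposition~\ref{prop:bulk}. Fix $p$ and $\eta$ as
there. Let $A_l$ be the matrix with rows $pT_w$, $|w|=l$. A matrix $U$ has
\emph{level $l$ and cost at most $\Gamma$} if $U=cA_l$ with
$\|c\|_F\le\Gamma$. In that case $UT_v$ has level $l+|v|$ and cost at most
$\Gamma$, because the rows of $A_lT_v$ are distinct rows of $A_{l+|v|}$.

Call $U$ \emph{wide} if, for some $D\in[M^{30},n]$,
\[
 \|U\|\le1,\qquad U\ind=0,\qquad \|U\|_F^2\le D,\qquad \cE(U,I)\ge D/M^3 .
\]
Call it \emph{full} if this holds with $D=n$ and the columns of $U$ outside
$\cB$ vanish.

\subsection{Transferring the clean inequality}
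\begin{lemma}\label{lem:transfer}
If $U$ is wide with parameter $D$, then for every $h$,
\begin{equation}\label{eq:transfer}
 \cE(J,h)\le\frac{16nM^3}{D}\Big(\cE(U,h)
 +\min\big\{8M^2\sqrt D\,\|h\|^2,\ 2M\sqrt n(\osc h)^2\big\}\Big)
 +6M\sqrt n(\osc h)^2 .
\end{equation}
If $U$ is full, then
\begin{equation}\label{eq:variance}
 \Var_\pi h:=\sum_x\pi(x)\|h(x)-\pi h\|^2\le\cE(U,h)+n^{-2/5}(\osc h)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega_U(x)$ be the squared norm of column $x$ of $U$. These numbers are
at most one and sum to at most $D$. Hence
$\omega(x)=\omega_U(x)/\sqrt D+1/\sqrt n$ has norm at most two. Take the clean
table given by (G4), and mark its quantities with a superscript $0$. With
$S_w=\{x:f_w(x)\ne f^0_w(x)\}$ we have
\[
 \E_w\sum_{x\in S_w}\omega_U(x)\le2M\sqrt D,\qquad \E_w|S_w|\le2M\sqrt n .
\]
The rows of $T_w-T^0_w$ outside $S_w$ vanish, and $\|T_w-T_w^0\|\le2\sqrt M$.
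Each row of $(T_w-T_w^0)h$ has norm at most $\osc h$. Therefore
\[
 \Delta(U,h):=\E_w\|U(T_w-T^0_w)h\|_F^2
 \le\min\big\{8M^2\sqrt D\,\|h\|^2,\ 2M\sqrt n(\osc h)^2\big\}.
\]
The second bound also holds with $J$ in place of $U$. Since $D\ge M^{30}$,
\[
 \cE^0(U,I)\ge\tfrac12\cE(U,I)-8M^2\sqrt D\ge D/(4M^3).
\]
Lemma~\ref{lem:cleanuse} now gives
\[
 \cE^0(J,h)\le\frac{8nM^3}{D}\big(\cE(U,h)+\Delta(U,h)\big)+(\osc h)^2 .
\]
Together with $\cE(J,h)\le2\cE^0(J,h)+2\Delta(J,h)$, this
proves~\eqref{eq:transfer}.

For $|w|=L$, let $m_w$ and $V_w$ be the mean and variance of $h$ under
$\lambda T_w$. Then $\cE(J,h)=n\E_wV_w$. By (G3), at least $n/M$ states $z$
have mass at least $1/n$ under both $\lambda T_w$ and $\lambda T_{w'}$.
Summing $\|m_w-m_{w'}\|^2\le2\|h(z)-m_w\|^2+2\|h(z)-m_{w'}\|^2$ over them
gives $\|m_w-m_{w'}\|^2\le2M(V_w+V_{w'})$. Consequently
\[
 \Var_\pi h=\E_wV_w+\tfrac12\E_{w,w'}\|m_w-m_{w'}\|^2\le\frac{3M}{n}\cE(J,h).
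\]
For $D=n$, inequality~\eqref{eq:transfer} bounds the right side by
$48M^4n^{-1}\cE(U,h)+114M^5n^{-1/2}(\osc h)^2$. This
implies~\eqref{eq:variance}.
\end{proof}

\subsection{A first wide matrix}
\begin{lemma}\label{lem:seed}
There is a wide matrix of some level $l_*=O(s+\log(1/\eta))$ and cost at most
$n^2/\eta$.
\end{lemma}

\begin{proof}
\emph{Choosing a scale.}
Let $\eta_l$ be the $(d/2)$-th largest of the column maxima of $A_l$. By
nonnegativity, $(pT_{wv})(f_v(x))\ge(pT_w)(x)$. Lemma~\ref{lem:light}
therefore gives $\eta_{l_0}\ge\eta$ for some $l_0\le s+j$. Increase the level
from $l_0$ in steps of $2L+j$ for as long as $\eta_l$ grows by a factor
greater than $n$. Since $\eta_l\le1$, this takes at most
$\log(1/\eta)/\log n$ steps. We obtain $l=O(s+\log(1/\eta))$ with
\[
 \eta':=\eta_l\ge\eta,\qquad \eta_{l+2L+j}\le n\eta' .
\]
Let $p'$ be the average of $n$ rows of $A_{l+2L}$, one attaining each column
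maximum. By Lemma~\ref{lem:mix}(c), $p'(x)\ge\eta'/n$ on a set of $\pi$-mass
at least $1-n^{-2/5}$. Let $B$ have the $d$ rows $p'T_u$, $u\in\{0,1\}^j$.
Each is a convex combination of rows of $A_{l+2L+j}$.

\emph{A diagonal submatrix.}
Fix $u$ and a short word $w$. Let $Z$ be the set of states $x$ such that
$f_{uw}(x)$ lies in no $\im f_{u'w}$ with $u'\in\{0,1\}^j\setminus\{u\}$. By
(G3), every word of length $L$ sends at least $n^{9/10}$ states into $Z$.
Thus $\pi(Z)\ge n^{-1/10}$, and some $x\in Z$ has $p'(x)\ge\eta'/n$. Column
$f_{uw}(x)$ of $BT_w$ is at least $\eta'/n$ in row $u$ and zero in all other
rows. Hence
\begin{equation}\label{eq:floor}
 \|cBT_w\|\ge(\eta'/n)\|c\|\qquad\text{for all $c\in\mathbb R^d$ and all short $w$.}
\end{equation}
Fewer than $d/2$ columns of $B$ have an entry above $n\eta'$. Consider the
rows $c$ with $c\ind=0$ for which $cB$ vanishes on those columns. They form a
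space of dimension $D\ge d/2$, on which $\|cB\|\le n^2\eta'\|c\|$. Multiply
$B/\eta'$ on the left by an orthonormal basis of this space, obtaining a
matrix $B_0$ with $D$ rows. It has zero row sums, norm at most $n^2$ and cost
at most $\sqrt d/\eta$.

\emph{Preventing a loss of norm.}
For short $w$ put $G_w=B_0T_wT_w^\top B_0^\top$ and $U_w=G_w^{-1/2}B_0T_w$.
By~\eqref{eq:floor}, the eigenvalues of $G_w$ are at least $n^{-2}$. Hence
$\det G_w\ge n^{-2D}$, while $\det G_\varnothing\le n^{4D}$. Suppose that
$\|U_wT_v\|_F^2<D/M$ for some $v$ of length $L$. The arithmetic--geometric
mean inequality gives
\[
 \det G_{wv}/\det G_w=\det(U_wT_vT_v^\top U_w^\top)<M^{-D}.
\]
Start from the empty word and append such a $v$ whenever one exists. The
determinant bounds stop this process after at most $6\log n/\log M=O(1)$
steps, so all words involved are short. The final $U_w$ has $D$ orthonormal
rows with zero sums and satisfies $\cE(U_w,I)\ge D/M$. Its cost is at most
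$n\sqrt d/\eta\le n^2/\eta$.
\end{proof}

\subsection{From a wide matrix to a full one}
\begin{lemma}\label{lem:full}
Suppose there is a wide matrix of level $l$ and cost at most $\Gamma$. Then
for each $0\le i\le L$ there is a full matrix of level $l+2L+i$ and cost at
most $n\Gamma$.
\end{lemma}

\begin{proof}
Let $U$ be the wide matrix, $A=A_{l+L}$ and $H=(I+\Gamma^2A^\top A)^{-1}$.
Then $\|H\|\le1$, $\osc H\le2$ and $\|AH\|\le1/(2\Gamma)$. In particular
$\cE(U,H)\le1$. By~\eqref{eq:transfer},
\[
 \cE(J,H)\le144nM^5/\sqrt D+24M\sqrt n\le n/M^9 .
\]
Choose $w$ of length $L$ with $\|JT_wH\|_F^2\le n/M^9$, and put
$V=JT_w(I-H)$. Then $\|V\|\le\sqrt M$. Since $I-H=(\Gamma^2HA^\top)A$, the
matrix $V$ has level $l+L$ and cost at most $\Gamma\sqrt{nM}$. For
$|v|\le3L$, the bounds~\eqref{eq:fiber} give
\[
 \|VT_v\|_F\ge\sqrt{n-M}-\sqrt n/M^4\ge\sqrt{n/2}.
\]

By Lemma~\ref{lem:mix}(b), some word of length $L$ sends at most $n^{3/5}$
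states outside $\cB$. Prepend any $i$ letters to obtain a word $v$. At most
$n^{3/5}$ columns of $VT_v$ outside $\cB$ are nonzero. Let $\Pi$ be the
orthogonal projection whose kernel is spanned by these columns and by
$VT_v\ind$. Put $U'=\Pi VT_v/M$. This matrix has norm at most one, zero row
sums and no nonzero column outside $\cB$. It has level $l+2L+i$ and cost at
most $n\Gamma$. For $|v'|=L$ we have $\|VT_{vv'}\|\le M$, and so
\[
 \|U'T_{v'}\|_F^2\ge\frac{n/2-(n^{3/5}+1)M^2}{M^2}\ge\frac n{M^3}. \qedhere
\]
\end{proof}

A full matrix is wide, so Lemma~\ref{lem:full} can be iterated. Every integer
at least $4L$ is a sum of integers in $[2L,3L]$, and $n^{1/(2L)}\le r$. With
Lemma~\ref{lem:seed} this shows that
\begin{equation}\label{eq:alllevels}
 \text{every level $i\ge l_*+4L$ has a full matrix of cost at most } n^2r^i/\eta .
\end{equation}

\subsection{Contracting the approximation error}\label{app:contract}
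\begin{proof}[Proof of Proposition~\ref{prop:bulk}]
Put $\Gamma=n^2r^l/\eta$ and $\nu=\zeta/(2M\sqrt n)$. For $i\le l$ define a
norm on rows by
\[
 \|\xi\|_{(i)}^2=\min_c\big\{\|\xi-cA_i\|^2+(\nu/\Gamma)^2\|c\|^2\big\}.
\]
Its square is a quadratic form, so $\|\xi\|_{(i)}=\|\xi h_i\|$ for some matrix
$h_i$. Clearly $\|\xi\|_{(i)}\le\|\xi\|$. Multiplying an optimal
approximation by $T_v$ shows that, for short $v$,
\begin{equation}\label{eq:push}
 \|\xi T_v\|_{(i+|v|)}\le\sqrt M\,\|\xi\|_{(i)} .
\end{equation}
Let $\cB'\supseteq\cB$ be the set of states reached from $\cB$ in at most $L$
letters. Put
\[
 \theta_i=\max_{z,z'\in\cB'}\|\delta_z-\delta_{z'}\|_{(i)}\le2 .
\]

\emph{The typical error.}
Let $l_*+5L\le i\le l$, and take a full matrix $U$ of level $i-L$
from~\eqref{eq:alllevels}. For $|w|=L$, the matrix $UT_w$ has level $i$ and
cost at most $\Gamma$. Hence $\cE(U,h_i)\le\nu^2$. Replace every row of $h_i$
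outside $\cB'$ by one fixed row inside $\cB'$, and call the result $h$. Since
$UT_w$ is supported on $\cB'$, we still have $\cE(U,h)\le\nu^2$, and now
$\osc h=\theta_i$. By~\eqref{eq:variance},
$\Var_\pi h\le\nu^2+n^{-2/5}\theta_i^2$. Let
\[
 Z_i=\{x\in\cB':\|h(x)-\pi h\|^2\le8r\Var_\pi h\}.
\]
Markov's inequality and Lemma~\ref{lem:mix}(b) give $\pi(Z_i)\ge1-1/(4r)$.
Moreover
\begin{equation}\label{eq:typical}
 \|\delta_x-\delta_y\|_{(i)}\le2\sqrt{8r}\,(\nu+n^{-1/5}\theta_i)
 \qquad(x,y\in Z_i).
\end{equation}

\emph{The worst error.}
Let $l_*+7L\le i\le l$ and $z\in\cB'$. By the definition of the bulk, there
is $t\in[L,2L]$ such that the states reaching $z$ in exactly $t$ letters have
$\pi$-mass at least $1/2$. So $z=f_{a_1\cdots a_t}(z_0)$ for some
$z_0\in Z_{i-t}$. For $1\le e\le t$, Lemma~\ref{lem:mix}(d) supplies
$y_e\in Z_{i-t+e-1}$ with $z_e:=f_{a_e}(y_e)\in Z_{i-t+e}$. Then
\[
 \delta_z-\delta_{z_t}=\sum_{e=1}^t(\delta_{z_{e-1}}-\delta_{y_e})T_{a_e\cdots a_t},
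 \qquad z_t\in Z_i .
\]
Bound each summand by~\eqref{eq:push} and~\eqref{eq:typical}. Do the same for
a second state of $\cB'$, and join the two endpoints in $Z_i$
by~\eqref{eq:typical}. Since $2\sqrt{8r}(4L\sqrt M+1)\le M$, we obtain
\[
 \theta_i\le M\Big(\nu+n^{-1/5}\max_{i-2L\le i'\le i}\theta_{i'}\Big).
\]
As $2Mn^{-1/5}\le n^{-1/6}<1$, this implies
\[
 \theta_i\le\max\Big\{2M\nu,\ n^{-1/6}\max_{i-2L\le i'<i}\theta_{i'}\Big\}.
\]

\emph{Conclusion.}
Every $2L=O(\log n)$ levels gain a factor $n^{-1/6}$, until the error reaches
$2M\nu=\zeta/\sqrt n$. This happens by level $l_*+O(\log(n/\zeta))$, which is
at most $l$ when $C_1$ is large enough. Thus for $z,z'\in\cB$ there is $c$
with
\[
 \|\delta_z-\delta_{z'}-cA_l\|_1\le\zeta,\qquad \|c\|\le2M\Gamma .
\]
For $h:[n]\to[-1,1]$ it follows that
$|h(z)-h(z')|\le\zeta+2M\Gamma r^{l/2}\max_w|pT_wh|$, and
$2M\Gamma r^{l/2}\le n^3r^{2l}/\eta$.
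\end{proof}

\section{Completeness of the pattern tests}\label{app:patterns}
\subsection{Stretches outside the bulk}
A pattern \emph{leads from $x$ to $y$} if each of its words sends $x$ to $y$.

\begin{lemma}\label{lem:stretch}
For $\zeta\in(0,1)$ there is $q_0$, depending only on $r,n,k,m,\zeta$, with
$sq_0=O(s+\log(m/\zeta))$ and the following property. From any start, with
probability at least $1-\zeta$, whenever $0\le t_1\le t_2\le m$ and
$X_i\notin\cB$ for all $t_1<i<t_2$, the word $W_{t_1+1:t_2}$ belongs to a
pattern of order $q_0$ leading from $X_{t_1}$ to $X_{t_2}$.
\end{lemma}

\begin{proof}
Extend $W$ to an infinite uniform word and fix $t_1$. From time $t_1$ on,
begin a trial whenever the run is at a light state $y$ and no trial is in
progress. If the letters read during the trial form a word of $\mathcal C_y$,
it ends at once and fails. Otherwise it lasts $j+L$ letters, and it succeeds
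exactly when it ends in $\cB$.

On the event that no word of $\mathcal C_y$ is read, the state after $j$
letters has a subprobability law $\omega$ with atoms at most $r^{-j}$. Thus
$\|\omega\|\le M^{-15}$. By Lemma~\ref{lem:mix}(a,b), the trial lasts $j+L$
letters and fails with probability at most $n^{-2/5}+5M^{-14}\le1/M$. Since
$j+L=O(\log M)$, there is a constant $\kappa=\kappa(r)\in(1,3/2]$ with
$\kappa^{j+L}\le M/2$. Conditional on the past,
\[
 \E\big[\kappa^{\text{duration}}\ind\{\text{failure}\}\big]\le\tfrac12+\tfrac12=1 .
\]
The running product of these variables is a nonnegative supermartingale. Put
$t_*=\log_\kappa((m+1)/\zeta)$. By the maximal inequality, the trials before
the first success have total duration above $t_*$ with probability at most
$\zeta/(m+1)$. Exclude this event for every $t_1$.

Now let $t_1,t_2$ be as in the statement. All trials ending before $t_2$ fail,
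and at most one further trial starts before $t_2$. So the run is at a light
state at no more than $t_*+j+L$ times in $[t_1,t_2)$. Cut the stretch into
consecutive segments, ending each segment when it has visited $s$ distinct
states or at time $t_2$. The states of a segment form a rooted set. By
Lemma~\ref{lem:light}, every segment but the last contains at least $s/2$
light times before its endpoint. There are therefore at most
$q_0=\lceil1+2(t_*+j+L)/s\rceil$ segments.

The arcs used by a segment with state set $Z$ form a connected subgraph of
$\mathsf N(Z)$, so their surplus is at most $K$. With the endpoints of the
segment as initial and final states, they form a piece. All its arcs are true
transitions. The concatenation of these pieces is the required pattern.
\end{proof}

\subsection{From differences to values}
Proposition~\ref{prop:bulk} determines $h$ on the bulk only up to a constant.
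The constant is also determined when the run starts in the bulk.

\begin{lemma}\label{lem:value}
There is $C_2=C_2(r)$ with the following property. Let $\eta,\zeta\in(0,1)$
and $C_2(s+\log(m/(\eta\zeta)))\le l\le t\le m$. If $y,z\in\cB$ and
$P^t(y,z)\ge\eta$, then for all $h:[n]\to[-1,1]$,
\[
 |h(z)|\le3\zeta+\frac{2n^5r^{2l}}{\eta}\max_{|w|=l}|\delta_yP^{t-l}T_wh| .
\]
\end{lemma}

\begin{proof}
Put $p=\delta_yP^{t-l}$, and let $\mu$ be the maximum in the statement. Some
state $x$ that can reach $z$ has $p(x)\ge\eta/n$. Since $z\in\cB$, at least
$n/(2M)\ge s$ states are reachable from $x$. For $|v|\le l/2$, apply
Proposition~\ref{prop:bulk} to $T_vh$, with length $l-|v|$ and parameters
$\eta/n$ and $\zeta/n$. For large $C_2$ this gives
\[
 |h(f_v(z_1))-h(f_v(z_2))|\le\alpha:=\zeta/n+n^4r^{2l}\mu/\eta
 \qquad(z_1,z_2\in\cB).
\]
By Lemma~\ref{lem:mix}(b,d), each letter sends some bulk state into the bulk.
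We can therefore remove the first letter of $v$, changing the bulk state, at
an error of $\alpha$. Induction gives $|h(f_v(z_1))-h(z)|\le(|v|+1)\alpha$ for
all $z_1\in\cB$ and $|v|\le l/2$.

Run the automaton for $t$ letters from $y$. Apply Lemma~\ref{lem:stretch} to
the stretch after the last visit to $\cB$. A pattern of order $q_0$ contains a
word of length less than $sq_0\le l/2$. So with probability at least
$1-\zeta$, a shortest word from $\cB$ to the final state has length at most
$\min\{l/2,n-1\}$. Hence $|pP^lh-h(z)|\le2\zeta+n\alpha$. Finally
$|pP^lh|\le\mu$.
\end{proof}

\subsection{The test inequality}
\begin{proof}[Proof of Proposition~\ref{prop:tests}]
Put $\zeta=\epsilon_0/8$ and take $q_0$ from Lemma~\ref{lem:stretch}. Fix
$t\le m$. On the event of that lemma, assign a \emph{record} to the run by a
fixed rule. If the run has not visited $\cB$ by time $t$, the record consists
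of $x=X_t$ and a pattern that contains $W_{1:t}$ and leads from $x_0$ to $x$.
Otherwise let $t_1\le t_2\le t$ be its first and last visits. The record then
consists of $t_1,t_2$, the states $y=X_{t_1}$, $z=X_{t_2}$, $x=X_t$, and
patterns
\[
 \Lambda_1\ni W_{1:t_1}\ \text{ leading from $x_0$ to $y$},\qquad
 \Lambda_2\ni W_{t_2+1:t}\ \text{ leading from $z$ to $x$}.
\]
All these patterns have order $q_0$. The number of possible records is at
most $N_0=2(m+1)^2n^3e^{O(sq_0)}$. Put
\[
 \eta=\frac{\zeta}{N_0},\qquad
 l=\Big\lceil C_2\Big(s+\log\frac m{\eta\zeta}\Big)\Big\rceil,\qquad
 q=q_0+\Big\lceil\frac l{s-1}\Big\rceil,\qquad
 \tau=\frac{\zeta\eta^3}{2n^5r^{3l}} .
\]
These values obey the asserted bounds. A single word of length at most $s-1$
is the language of a piece. Hence $\{w\}\Lambda_2$ is a pattern of order $q$
whenever $|w|\le l$.

Suppose $h$ satisfies the hypothesis of~\eqref{eq:complete}. We show that
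$|h(x)|\le4\zeta$ for every record of probability at least $\eta$. For a
record of the first kind, its pattern is itself a test, and
$\eta|h(x)|\le\tau$.

For a record of the second kind, put $\alpha_1=\Pr(W_{1:t_1}\in\Lambda_1)$ and
$\alpha_2=\Pr(W_{t_2+1:t}\in\Lambda_2)$. Each of $\alpha_1$, $\alpha_2$ and
$P^{t_2-t_1}(y,z)$ is at least $\eta$. If $t_2-t_1<l$, choose a word $w$ of
length $t_2-t_1$ from $y$ to $z$. The test formed from $\Lambda_1$ and
$\{w\}\Lambda_2$ has correlation $\alpha_1\alpha_2r^{-|w|}h(x)$ with
$h(X_t)$. So $|h(x)|\le\tau r^l/\eta^2\le\zeta$.

If $t_2-t_1\ge l$, define
\[
 h'(x')=\E\big[h(f_V(x'))\mid V\in\Lambda_2\big],\qquad
 V\sim{\rm Unif}(\Sigma^{t-t_2}).
\]
Then $|h'|\le1$ and $h'(z)=h(x)$. For $|w|=l$, test $\Lambda_1$ on the first
$t_1$ letters and $\{w\}\Lambda_2$ on the letters after time $t_2-l$. The
correlation is $\alpha_1\alpha_2r^{-l}\,\delta_yP^{t_2-t_1-l}T_wh'$.
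Lemma~\ref{lem:value} therefore gives
\[
 |h(x)|\le3\zeta+2n^5r^{3l}\tau/\eta^3=4\zeta .
\]

Runs with no record have probability at most $\zeta$. So do runs whose record
has probability less than $\eta$. Thus
$\E h(X_t)^2\le2\zeta+16\zeta^2\le\epsilon_0$.
\end{proof}

\section{Risk and running time of the sweep}\label{app:sweep}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:event} bounds the probability of $\cG_{n,k}$. Fix a table in
this set, and assume for now that all estimates in Algorithm~1 have the stated
accuracy. By induction, the coordinates of $\chi_t$ are orthonormal functions
of a uniform word $V$ of length $m-t$, and so are those of $\psi_t$. Put
\[
 g_t(x)=\E_V\,b(f_V(x))\chi_t(V),\qquad
 \bar g_t(x)=\E_V\,b(f_V(x))\psi_t(V).
\]
Then $\bar g_m=b$, and $\bar g_t=O_tg_t$ for $t<m$. Bessel's inequality gives
$\|g_t(x)\|\le1$. Also $u_\varphi=\E\,\varphi(W_{1:t})g_t(X_t)$, so the
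vectors $u_\varphi$ lie in a space of dimension at most $n$.

\paragraph{The selection does not abort.}
If $2n$ estimates were selected, they would span a parallelepiped of volume
greater than $(\tau/2)^{2n}$. Their matrix has norm at most $2\sqrt{2n}$ and
is within $\sqrt{2n}\,\tau'$ of a matrix of rank at most $n$. The product of
its singular values is therefore at most $(4n\tau')^n=(\tau^2/5)^n$, a
contradiction. Hence $\psi_t$ has fewer than $2n$ coordinates, and every
$u_\varphi$ is within $\tau$ of the row space of $O_t$.

\paragraph{The errors add.}
Put $\rho_t(x)=(I-O_t^\top O_t)g_t(x)$. It has fewer than $2rn$ coordinates.
Each is bounded by one and has correlation at most $\tau$ with every test.
Proposition~\ref{prop:tests} gives
$\E\|\rho_t(X_t)\|^2\le2rn\epsilon_0=\epsilon/(4m)$. The block of $g_t(x)$
indexed by the letter $a$ equals $r^{-1/2}\bar g_{t+1}(f_a(x))$. Therefore
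\[
 \E\|\bar g_{t+1}(X_{t+1})\|^2=\E\|g_t(X_t)\|^2
 =\E\|\bar g_t(X_t)\|^2+\E\|\rho_t(X_t)\|^2 .
\]
Summing over $t$ yields $\E F(W)^2-\|\bar g_0(x_0)\|^2\le\epsilon/4$. The
vector $\bar g_0(x_0)=\E[Y\psi_0(W)]$ lists the coefficients of the orthogonal
projection of $F$ on the coordinates of $\psi_0$. Its estimate adds at most
$\epsilon/4$ to the squared error, for a total of $\epsilon/2$.

\paragraph{Examples and bit operations.}
Conditional on the earlier batches, each scalar to be estimated is the mean of
a variable with second moment at most one. Let $N=\max_t|\cF_t|$. Take medians
of independent group averages. By Chebyshev's and Hoeffding's inequalities
and a union bound, $O(n\tau'^{-2}\log(2Nnm/\gamma))$ examples per position
give all vectors to accuracy $\tau'/2$ with probability at least $1-\gamma$.

Round the estimates to $O(\log(n/\tau))$ bits. The distance comparisons and
unnormalized Gram--Schmidt steps are then exact rational computations of
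polynomial bit length. Only $\sqrt r$ and the normalizing factors are
irrational. A value of $\chi_t$ or $\psi_t$ is a product of at most $m$
matrices of norm at most $\sqrt r$. Keeping $O(m+\log(n/\tau))$ bits of their
entries computes every such value to within $\tau'/4$. The estimates thus
have accuracy $\tau'$. Evaluating the predictor in the same way adds pointwise
error at most $\sqrt\epsilon/4$, so its squared error is at most $\epsilon$.

Membership in a pattern is decided by dynamic programming in time polynomial
in $m$ and $sq$. The bound~\eqref{eq:count} on $N$ and $1/\tau$ completes the
proof.
\end{proof}

\section{The statistical-query bound}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell$ be the largest integer with $6r^{\ell+1}<k$. To each map
$g:\Sigma^\ell\to\{0,1\}^\ell$ associate an automaton that maintains a parity
bit. It reads its input in blocks $uv$ with $|u|=|v|=\ell$, and flips the bit
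on reading $v_i$ exactly when $v_i=0$ and $g(u)_i=1$. Besides the bit, it
stores a proper prefix of $u$ or the unused part of $g(u)$. So it needs at
most $2(r^\ell+2^{\ell+1})\le6r^\ell$ states. Let $F_g(w)\in\{-1,1\}$ encode
the final bit. There are $N=2^{\ell r^\ell}=k^{\Omega(k)}$ maps $g$.

A random table agrees with a given such automaton on its first states with
probability at least $n^{-6r^{\ell+1}}>n^{-k}$. Every set of tables of
probability at least $1-n^{-k}$ therefore contains an extension of each of
them. The learner must succeed on every $F_g$.

For $g\ne g'$, the correlation $\E F_gF_{g'}$ factors over blocks. A complete
block contributes $\E_u(1-2/r)^{\operatorname{dist}(g(u),g'(u))}$, where
$\operatorname{dist}$ is Hamming distance and $0^0=1$. This lies between zero
and $1-2r^{-\ell-1}\le1-12/k$. There are at least
$\lfloor k^3/(2\ell)\rfloor$ complete blocks. For large $k$ the correlation is
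thus at most $\exp(-k^2/\ell)\le1/N$ in absolute value. The Gram matrix of the
$F_g$ has norm at most two, and so
\[
 \sum_g(\E\,\phi F_g)^2\le2\qquad\text{for every }\phi:\Sigma^m\to[-1,1].
\]

Write a query as $\phi_0(w)+y\phi_1(w)$, and let the oracle answer $\E\phi_0$
whenever this is within tolerance. For each query that answer is valid for all
but $2/\tau^2$ maps $g$. Fix the learner's coins and follow the run on which
all answers have this form. It is the true run for all but $2S/\tau^2$ maps.
Its output has error at most $1/4$, that is, correlation at least $1/2$, for
at most eight maps. Averaging over the coins gives $N/2\le2S/\tau^2+8$, which
proves the theorem.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AM} A.~El Alaoui and M.~W. Mahoney. Fast randomized kernel ridge
regression with statistical guarantees. In \emph{NIPS}, 2015.
\bibitem{AC} D.~Angluin and D.~Chen. Learning a random DFA from uniform strings
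and state information. In \emph{ALT}, 2015.
\bibitem{AEKR} D.~Angluin, D.~Eisenstat, L.~Kontorovich and L.~Reyzin. Lower
bounds on learning random structures with statistical queries. In \emph{ALT},
2010.
\bibitem{BFJKMR} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and
S.~Rudich. Weakly learning DNF and characterizing statistical query learning
using Fourier analysis. In \emph{STOC}, 1994.
\bibitem{BS} A.~Broder and E.~Shamir. On the second eigenvalue of random
regular graphs. In \emph{FOCS}, 1987.
\bibitem{Cheng} Y.~Cheng. Polynomial-time learning of random automata from one
label per word. arXiv:2611.32959, 2026.
\bibitem{Cramer} M.~Cramer et al. Efficient quantum state tomography.
\emph{Nature Communications} 1:149, 2010.
\bibitem{DV} A.~Daniely and G.~Vardi. From local pseudorandom generators to
hardness of learning. In \emph{COLT}, 2021.
\bibitem{FR} B.~Fish and L.~Reyzin. Open problem: meeting times for learning
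random automata. In \emph{COLT}, 2017.
\bibitem{Freund} Y.~Freund, M.~Kearns, D.~Ron, R.~Rubinfeld, R.~E. Schapire and
L.~Sellie. Efficient learning of typical finite automata from random walks.
\emph{Information and Computation} 138:23--48, 1997.
\bibitem{FJRST} J.~Friedman, A.~Joux, Y.~Roichman, J.~Stern and J.-P. Tillich.
The action of a few permutations on $r$-tuples is quickly transitive.
\emph{Random Structures \& Algorithms} 12:335--350, 1998.
\bibitem{GFNL} G.~Giapitzakis, K.~Fountoulakis, E.~Nichani and J.~D. Lee. On the
statistical query complexity of learning semiautomata: a random walk approach.
arXiv:2510.04115, 2025.
\bibitem{Hur} Y.~Hur, J.~G. Hoskins, M.~Lindsey, E.~M. Stoudenmire and Y.~Khoo.
Generative modeling via tensor train sketching. arXiv:2202.11788, 2022.
\bibitem{Kearns} M.~Kearns. Efficient noise-tolerant learning from statistical
queries. \emph{Journal of the ACM} 45:983--1006, 1998.
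\bibitem{McDiarmid} C.~McDiarmid. On the method of bounded differences. In
\emph{Surveys in Combinatorics}, pages 148--188, 1989.
\bibitem{Oseledets} I.~V. Oseledets. Tensor-train decomposition. \emph{SIAM
Journal on Scientific Computing} 33:2295--2317, 2011.
\bibitem{Szorenyi} B.~Sz\"or\'enyi. Characterizing statistical query learning:
simplified notions and proofs. In \emph{ALT}, 2009.
\bibitem{Talagrand} M.~Talagrand. Concentration of measure and isoperimetric
inequalities in product spaces. \emph{Publications Math\'ematiques de
l'IH\'ES} 81:73--205, 1995.
\end{thebibliography}
\end{document}
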